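# Limits of fast state estimation under sensor attacks: the accuracy–time trade-off of an analytic sensor type

Claude

*Autonomous unpublished manuscript*

**Abstract.** When all sensors belong to one analytic type, the categorization method of An and Yang estimates the state under sparse attacks without combinatorial search. Its error bound, however, grows with the distortion $M$ between equivalent sensors. This paper determines how far that dependence can be improved. Suppose at most a fraction $\beta<1/2$ of the sensors is attacked. For $\eta\ge5$, a randomized algorithm comes within a factor $\eta$ of the error bound of exhaustive search in time $2^{O(\beta M^2/\eta^2)}$, up to polynomial factors. Under the randomized Gap Exponential Time Hypothesis, this exponent is optimal up to a constant factor among all estimators when sensors may have vector outputs. For scalar sensors it is optimal in $\beta$ and $M$ for every fixed $\eta$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, polynomial-time estimators cannot guarantee a factor $M^{1-\epsilon}$ for vector sensors, or a certain fixed power of $M$ for scalar sensors.

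## 1 Introduction

Secure state estimation (SSE) asks for the state of a linear plant when up to $s$ of its $p$ sensors report arbitrary data. The problem is solvable exactly when the plant stays observable after any $2s$ sensors are removed [2,3]. Testing all possible attack sets gives an error proportional to the noise [4], but takes $\binom ps$ tests.

Many methods reduce this cost. Convex relaxation [2,5] needs extra conditions on the plant. Satisfiability solvers [6], set covers [7] and set partitions [8] prune the search. An and Yang [1] group sensors that observe the same subspace into *analytic types* and compare the members of a type with their median. If every sensor observes the plant by itself, there is one type and their search has one candidate [1, Corollary 1]. The price is an extra factor in the error bound, determined by the norms of the transformations between equivalent sensors.

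Existing lower bounds do not show whether this price is necessary. Mao et al. [9] prove that noise-free SSE is NP-hard in general, but single-type systems lie in their polynomial-time class. The hardness of decoding below half the minimum distance [10] concerns exact decoding, which within one type is a majority vote. The condition-number barrier of [11] assumes a small-set expansion hypothesis and concerns the sparsity of a least-squares solution. None of these results relates running time to estimation error within a type.

This paper establishes that relation. Let $M$ be the distortion within a type, $\beta$ a bound on the attacked fraction, and $\eta$ the permitted loss of accuracy.

- If every type has more than $2s$ sensors, time $2^{O(\beta M^2/\eta^2)}$ suffices for $\eta\ge5$ (Theorem 1). The state dimension and the numbers of sensors and types enter only polynomially.
- Under Gap-ETH, time $2^{\Omega(\beta M^2/\eta^2)}$ is necessary for one type of vector sensors. For the scalar sensors of [1], time $2^{\Omega(\beta M^2/\eta^{O(1)})}$ is necessary (Theorem 2).
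- Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best power of $M$ attainable in polynomial time is exactly one for vector sensors, and is positive for scalar sensors (Corollary 1).

The lower bounds apply to all estimators, whether or not they search over sensor subsets. The exact power of $\eta$ for scalar sensors is left open.

**Notation:** $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\sigma_m(X)$ is the least singular value of $X$. The vertical stack of $X$ and $Y$ is $(X,Y)$. For a matrix with one row block per sensor, $X_\Gamma$ is obtained by *deleting* the blocks in $\Gamma$. The minimum size of a vertex cover of a graph $G$ is $\mathrm{vc}(G)$. Auxiliary symbols are local to their subsections.

## 2 Problem Formulation and Preliminaries

Consider the system
$$x(t+1)=Ax(t),\qquad y_i(t)=C_ix(t)+a_i(t)+v_i(t),\qquad i=1,\dots,p,$$
with $x(t)\in\mathbb R^n$. The sensors are *scalar* if each $C_i$ has one row, as in [1], and *vector* sensors otherwise. A window of $\tau\le n$ samples gives
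$$Y_i=\mathcal O_ix^*+\mathbf a_i+\Psi_i,\qquad \mathcal O_i=(C_i,C_iA,\dots,C_iA^{\tau-1}).\tag{1}$$
The attack $\mathbf a_i$ vanishes outside an unknown set $E$ with $|E|\le s$. Sensors outside $E$ are *honest*. The noise satisfies known bounds $\|\Psi_i\|\le\bar\Psi_i$. Known inputs and bounded process noise can be absorbed into (1), and the lower bounds use neither. Put
$$\mathcal O=(\mathcal O_1,\dots,\mathcal O_p),\qquad \bar\Psi^2=\sum_i\bar\Psi_i^2,\qquad \delta_{2s}=\min_{|\Gamma|\le2s}\sigma_m(\mathcal O_\Gamma).$$

**Definition 1 (Type and distortion).** Sensors $i,j$ have the same *analytic type* [1] if $T_{ij}\mathcal O_j=\mathcal O_i$ for a nonsingular $T_{ij}$. The *distortion* $M\ge1$ is the least number such that $\|\mathcal O_ix\|\le M\|\mathcal O_jx\|$ for all $x$ and all $i,j$ of the same type.

**Assumption 1.** $\mathcal O$ has full column rank, $s\ge1$, and every type contains at least $s/\beta$ sensors, where $0<\beta<1/2$.

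Removing $2s$ sensors then leaves a member of every type, so $\delta_{2s}>0$. A *single-type system* satisfies Assumption 1 with one type. This means that each sensor observes the state and $s\le\beta p$.

**Definition 2 (Loss).** An estimator receives rational data $(A,C,\tau,s,Y,\bar\Psi_1,\dots,\bar\Psi_p)$ of bit length $L$. It has *loss* $\eta$ if, whenever (1) holds, with probability at least $2/3$ its output satisfies
$$\|\hat x-x^*\|\le\eta\,\bar\Psi/\delta_{2s}.\tag{2}$$

Let $R(x)$ be the sum of the $p-s$ smallest numbers among $\|Y_i-\mathcal O_ix\|^2$. The following certificate is standard; compare [1, Lemma 1].

**Lemma 1.** If $\eta\ge1$ and $R(\hat x)\le(\eta-1)^2\bar\Psi^2$, then (2) holds.

**Proof.** Let $\Gamma$ consist of $E$ and the $s$ sensors omitted from $R(\hat x)$. Then $|\Gamma|\le2s$ and $\|\mathcal O_\Gamma(\hat x-x^*)\|\le(\eta-1)\bar\Psi+\bar\Psi$. ∎

Since $R(x^*)\le\bar\Psi^2$, exhaustive search has loss $2$.

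**Remark 1.** For one type of scalar sensors, $M=\max_{i,j}\|T_{ij}\|$. The extra factor in [1, Corollary 1] is $\sqrt{1+16M_T^2m_T^2}$, where $M_T$ bounds the maps to a representative sensor and $m_T$ the maps back. There $m_T$ is printed as a minimum, but the proof uses it as an upper bound, so we read it as a maximum. Then $M\le M_Tm_T\le M^2$, and the factor exceeds $4M$.

A *$(\Delta,\epsilon_0)$-gap formula* is a 3-CNF formula in which each variable occurs at most $\Delta$ times, and which is either satisfiable or has at least a fraction $\epsilon_0$ of its clauses violated by every assignment. By the PCP theorem in its bounded-occurrence form [12,13], there are constants $\Delta,\epsilon_0>0$ and a polynomial-time map from arbitrary formulas to such formulas that preserves satisfiability and unsatisfiability. The exponential lower bounds use the following standard hypothesis.

**Assumption 2 (Randomized Gap-ETH [14,15]).** There are constants $\Delta,\epsilon_0,c_0>0$ such that no bounded-error randomized algorithm decides satisfiability of $(\Delta,\epsilon_0)$-gap formulas with $m$ clauses in time $O(2^{c_0m})$.

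## 3 Main Results

Section 3.1 gives the algorithm. Section 3.2 introduces a hard selection problem, which Sections 3.3 and 3.4 encode in vector and scalar sensors. Section 3.5 derives the lower bounds.

### 3.1 SSE Algorithm Based on Sampling

Let the types have sizes $p_1,\dots,p_q$. A *draw* chooses one sensor $i_g$ uniformly from each type $g$. It determines the stacks $B=(\sqrt{p_g}\,\mathcal O_{i_g})_g$ and $b=(\sqrt{p_g}\,Y_{i_g})_g$. Every such $B$ has full column rank, and any two satisfy $\|Bx\|\le M\|B'x\|$.

**Algorithm 1.**

1. Set $K:=\lceil25M^2/\eta^2\rceil$.
2. Make independent draws $(B_1,b_1),\dots,(B_K,b_K)$.
3. For $k=1,\dots,K$, compute $x_k:=\arg\min_x\sum_{j\le k}\|b_j-B_jx\|^2$. If $R(x_k)\le(\eta-1)^2\bar\Psi^2$, return $x_k$.
4. Go to step 2.

**Lemma 2.** Let the pairs $(B_j,b_j)$ be independent with any common distribution on draws, and let $f(x)=\mathbb E\|b_1-B_1x\|^2$. For every $K\ge1$,
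$$\mathbb E\min_{1\le k\le K}f(x_k)\le2\,(1+M^2/K)\,f(x^*).$$

**Proof.** Let $J_k$ be the least-squares cost of $x_k$. Put $P_k=\sum_{j\le k}B_j^TB_j$ and $e_k=b_{k+1}-B_{k+1}x_k$. Since $P_k\succeq(k/M^2)B_{k+1}^TB_{k+1}$,
$$
\begin{aligned}
J_{k+1}-J_k&=\min_z\big(z^TP_kz+\|e_k-B_{k+1}z\|^2\big)\\
&\ge\min_v\Big(\frac k{M^2}\|v\|^2+\|e_k-v\|^2\Big)=\frac{k}{k+M^2}\|e_k\|^2 .
\end{aligned}
$$
By independence, $\mathbb E\|e_k\|^2=\mathbb Ef(x_k)$. Summing over $k$ gives
$$\sum_{k=1}^K\frac{k}{K+M^2}\,\mathbb Ef(x_k)\le\mathbb EJ_{K+1}\le(K+1)f(x^*).$$
The claim follows from $\sum_{k\le K}k=K(K+1)/2$. ∎

**Theorem 1.** Under Assumption 1, let $\eta\ge5$. Every output of Algorithm 1 satisfies (2). The expected number of executions of step 2 is at most
$$2(1-\beta)^{-K}\le4\cdot2^{50\beta M^2/\eta^2}.$$
Hence loss $\eta$ is attainable in time $2^{O(\beta M^2/\eta^2)}L^{O(1)}$.

**Proof.** Correctness follows from Lemma 1. If type $g$ contains $s_g$ attacked sensors, a draw is entirely honest with probability at least $1-\sum_gs_g/p_g\ge1-\beta$.

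Condition on all $K$ draws being honest. They remain independent and identically distributed, with
$$f(x)=\sum_g\frac{p_g}{p_g-s_g}\sum_{i\text{ honest of type }g}\|Y_i-\mathcal O_ix\|^2 .$$
Thus $R\le f$ and $f(x^*)\le2\bar\Psi^2$. By Lemma 2 and Markov's inequality, with probability at least $1/2$ some $x_k$ satisfies
$$R(x_k)\le8(1+\eta^2/25)\bar\Psi^2\le(\eta-1)^2\bar\Psi^2 .$$
This gives the first bound. The second follows from $1-\beta\ge4^{-\beta}$.

For the running time, $\beta\ge1/p$ gives $K\le1+25p\beta M^2/\eta^2$. An upper bound on $M$ within a factor of two can be computed offline by testing matrices for positive semidefiniteness. Stopping at three times the bound on the expected time gives success probability $2/3$. ∎

In particular, loss $5+M\sqrt\beta$ is attainable in polynomial time.

**Remark 2.** For one type, loss $2+\epsilon$ with $0<\epsilon\le3$ is attainable by taking $K=\lceil2M^2/\epsilon\rceil$. Indeed, put $r=b_{K+1}-B_{K+1}x_{K+1}$. The normal equations give $e_K=(I+B_{K+1}P_K^{-1}B_{K+1}^T)r$, and symmetry gives $\mathbb E\|r\|^2=\mathbb EJ_{K+1}/(K+1)\le f(x^*)$. Hence $\mathbb Ef(x_K)\le(1+\epsilon/2)^2f(x^*)$. For one type, $f$ is a constant multiple of the honest squared residual. So $K$ honest draws yield $\mathbb ER(x_K)\le(1+\epsilon/2)^2\bar\Psi^2$, and the test is passed with probability at least $\epsilon/8$.

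### 3.2 A Selection Problem

Guarantee (2) is informative only about quantities that remain well observed after *any* $2s$ sensors are removed. To create such a quantity, we make two hard instances share that budget.

**Definition 3 (Selection).** An instance of $\mathrm{SEL}(D,\gamma)$ consists of two disjoint graphs $G_0,G_1$, each with $N$ vertices and maximum degree at most $D$, and an integer $1\le s\le N$. It is promised that
$$\min_{b\in\{0,1\}}\mathrm{vc}(G_b)\le s,\qquad \mathrm{vc}(G_0)+\mathrm{vc}(G_1)\ge2s+\gamma N.$$
The answer is the unique $b$ with $\mathrm{vc}(G_b)\le s$.

The graph $G_0\cup G_1$ has at most $DN$ edges. Moreover,
$$\text{every set of at most }2s\text{ vertices leaves at least }\gamma N\text{ edges uncovered},\tag{3}$$
because adding one endpoint of each uncovered edge produces a cover.

**Lemma 3.**

i) There are constants $D,\gamma>0$ such that a randomized polynomial-time algorithm for $\mathrm{SEL}(D,\gamma)$ implies $\mathrm{NP}\subseteq\mathrm{BPP}$.

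ii) Under Assumption 2, there are constants $D,\gamma,c_1>0$ such that no randomized algorithm solves $\mathrm{SEL}(D,\gamma)$ in time $2^{c_1N}N^{O(1)}$.

**Proof.** We amplify the assumed algorithm so that, with high probability, all calls satisfying the promise are answered correctly. Other calls are stopped at the time bound and answered arbitrarily.

Given a gap formula with $m$ clauses, form a triangle on the literal occurrences of each clause and join complementary occurrences. This graph $G$ has $N=3m$ vertices and degree at most $\Delta+2$. Its independence number is the maximum number of simultaneously satisfied clauses. Put $\kappa=2N/3$. Then $\mathrm{vc}(G)=\kappa$ if the formula is satisfiable, and $\mathrm{vc}(G)\ge\kappa+\epsilon_0N/3$ otherwise. Take $D=\Delta+3$.

i) Given any formula, fix its first variable in both ways and convert the two restrictions to gap formulas. Disjoint copies make their sizes equal. Call the selector on their graphs with $s=\kappa$ and $\gamma=\epsilon_0/3$. If exactly one restriction is satisfiable, the promise holds and that restriction is chosen. If both are satisfiable, either answer will do. Repeating for the remaining variables finds a satisfying assignment whenever one exists.

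ii) Restricting a gap formula may destroy its gap, so we build a nearly optimal cover instead. For $U\subseteq V(G)$, let $G_U$ be $G$ with a new leaf attached to each vertex of $U$, padded with isolated vertices to size $2N$. Then $\mathrm{vc}(G_U)$ is the least size of a cover of $G$ containing $U$. Define
$$\mathrm{ex}(U)=\mathrm{vc}(G_U)-\kappa\ge0,\qquad d=\lceil2\gamma N\rceil .$$

Given a family of sets and an integer $e\ge0$, run the selector with $s=\kappa+e$ on each unordered pair $G_U,G_{U'}$. Write $U\succeq_eU'$ if $U=U'$ or $U$ is chosen. If $\mathrm{ex}(U')\le e$ and $\mathrm{ex}(U)\ge2e+d$, the promise holds and $U'$ is chosen. Therefore
$$U\succeq_eU'\ \text{ and }\ \mathrm{ex}(U')\le e\quad\Longrightarrow\quad\mathrm{ex}(U)\le2e+d.\tag{4}$$

We claim that the family has a member $U$ such that, for every member $W$, some member $X$ satisfies
$$U\succeq_{2e+d}X\succeq_eW.\tag{5}$$
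Apply the minimax theorem to the skew-symmetric win–loss matrix of $\succeq_e$. It gives a distribution $\nu$ with $\nu\{X:X\succeq_eW\}\ge1/2$ for every $W$. For independent $U,X\sim\nu$, the relation $U\succeq_{2e+d}X$ has probability $\frac12+\frac12\sum_X\nu(X)^2>\frac12$. So some $U$ has $\nu\{X:U\succeq_{2e+d}X\}>1/2$. The two sets intersect, which proves the claim.

Such a $U$ is found by checking all triples. If some member has excess at most $e$, then two applications of (4) give $\mathrm{ex}(U)\le4e+3d$.

Now fix an integer $\ell$ and put $U_0=\emptyset$. In round $j=1,\dots,\ell$, take the family of supersets of $U_{j-1}$ of size $\lfloor j\kappa/\ell\rfloor$. One member lies inside a smallest cover containing $U_{j-1}$, and so has the same excess as $U_{j-1}$. Choose $U_j$ by (5), with $e=(4^{j-1}-1)d$.

If the formula is satisfiable, induction gives $\mathrm{ex}(U_j)\le(4^j-1)d$. Since $|U_\ell|=\kappa$, the graph $G-U_\ell$ has a cover of size at most $4^\ell d$. Adding to $U_\ell$ the endpoints of a maximal matching of $G-U_\ell$ gives a cover of $G$ of size at most $\kappa+2\cdot4^\ell d$. For small $\gamma=\gamma(\ell,\epsilon_0)$ and large $N$, this is below $\kappa+\epsilon_0N/3$, which certifies satisfiability.

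For large $N$, each family has at most $(3\ell)^{N/\ell}$ members. Choose $\ell$ with $(3\ell)^{3/\ell}\le2^{c_0/12}$, and put $c_1=c_0/24$. The total time is at most
$$2^{c_0N/12}\,2^{2c_1N}N^{O(1)}=2^{c_0m/2}m^{O(1)},$$
contrary to Assumption 2. ∎

The next lemma shows that it suffices to make one linear functional well observed.

**Lemma 4.** Let $u\ne0$ be a rational linear functional, and let $\sigma,\mu_0>0$ be given rationals. Suppose that $\mu_0\le\delta_{2s}$ and
$$\sigma|u(x)|\le\|\mathcal O_\Gamma x\|\quad\text{for all }x\text{ and all }|\Gamma|\le2s.$$
After a rational change of state coordinates, every estimate satisfying (2) obeys $|u(\hat x-x^*)|\le2\eta\bar\Psi/\sigma$. The change preserves the data, the types and $M$.

**Proof.** Relabel so that the first coefficient of $u$ is nonzero. Use the coordinates $\tilde x=(\sigma u(x),\mu_0x_2,\dots,\mu_0x_n)$. Then $\|\tilde x\|^2\le2\|\mathcal O_\Gamma x\|^2$, so the new value of $\delta_{2s}$ is at least $1/\sqrt2$. Apply (2) to the first coordinate. ∎

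### 3.3 Encoding with Vector Sensors

From now on $D\ge2$ and $\gamma$ are fixed, $\eta\ge2$ and $\beta\in(0,1/2)$ are rational, and constants in $O(\cdot)$ may depend on $D,\gamma$.

**Proposition 1.** An instance of $\mathrm{SEL}(D,\gamma)$ can be converted, in time polynomial in $N$, $\eta$ and $1/\beta$, to a single-type SSE instance with vector sensors such that
$$n=O(N),\qquad p=O(N/\beta),\qquad s\le\beta p,\qquad \beta M^2=O(\eta^2N).$$
Every estimate satisfying (2) reveals the answer $b$.

**Proof.** The state has a coordinate $x_0$ and a coordinate $x_e$ for each edge $e$. Order the endpoints of each edge. Give the first endpoint the *share* $x_e$ and the second the share $x_0-x_e$.

Take $p=\lceil N/\beta\rceil>2N$ sensors, with one for each vertex. Let the rows of $S_i$ be the shares of vertex $i$, padded with zeros to $D$ rows. For the other sensors put $S_i=0$. Set
$$A=I,\qquad\tau=1,\qquad C_i=(S_i,\mu I),$$
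where $\mu>0$ is chosen below. There is one type, $\delta_{2s}\ge\mu$, and $M^2\le1+2D/\mu^2$.

On each edge of $G_\iota$, $\iota\in\{0,1\}$, the first endpoint reports $0$ and the second reports $1-\iota$. All other readings are zero.

To verify (1), let $E$ be a cover of $G_b$ with $|E|\le s$, and put $x_0^*=b$. Put $x_e^*=2b-1$ if the first endpoint of $e$ lies in $E$, and $x_e^*=0$ otherwise. Every honest vertex then reports its shares exactly. The remaining discrepancy is the noise $(0,-\mu x^*)$. We may therefore take $\bar\Psi_i=\mu\lceil\sqrt{DN}\rceil$, so that $\bar\Psi=O(\mu N/\sqrt\beta)$.

By (3) and the inequality $x_e^2+(x_0-x_e)^2\ge x_0^2/2$,
$$\|\mathcal O_\Gamma x\|^2\ge\gamma Nx_0^2/2\qquad(|\Gamma|\le2s).$$
Apply Lemma 4 with $u(x)=x_0$ and $\sigma=\Theta(\sqrt N)$. It recovers $b$ with error $O(\eta\mu\sqrt{N/\beta})$. This is below $1/2$ for a rational $\mu=\Theta(\eta^{-1}\sqrt{\beta/N})$, which also gives the stated bound on $M$. ∎

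### 3.4 Encoding with Scalar Sensors

A scalar sensor cannot output the block $\mu I$, and its successive readings are tied together by $A$. We therefore use many small copies of the construction, each in its own frequency channel. Within a channel, a Vandermonde relation replaces the common coordinate $x_0$.

**Lemma 5.** Let $F\ge1$ be an integer, let $\lambda_1,\dots,\lambda_w\in(0,1/4]$ be distinct, and put $\zeta_l=1-\lambda_l/F$. For $v\in\mathbb C^w$, define
$$y_t=\sum_lv_l\zeta_l^t,\qquad \Pi=\max_{0\le m<w}\Big|\sum_lv_l\lambda_l^m\Big|.$$

a) For each integer $0\le r<F$, $\ \Pi\le12^w\max_{0\le m<w}|y_{Fm+r}|$.

b) If $\kappa\ge1$ and all $\lambda_l\le1/(2\kappa)$, then $|y_t|\le(9\kappa)^w\Pi$ for $0\le t\le\kappa wF$.

c) $|v_l|\prod_{l'\ne l}|\lambda_l-\lambda_{l'}|\le2^w\Pi$ for each $l$.

**Proof.** Let $g$ be analytic with $|g|\le H$ on $|z|\le\rho\le1$, and interpolate it at $w$ nodes in $|z|\le\rho/2$. Cauchy's formula bounds the divided difference of order $i$ by $2H(2/\rho)^i$. The corresponding Newton basis polynomial has coefficient $\ell_1$-norm at most $(3/2)^i$. Hence the interpolant has coefficient $\ell_1$-norm at most $H(3/\rho)^w$.

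For b), use $g(z)=(1-z/F)^t$ at the nodes $\lambda_l$, with $\rho=1/\kappa$ and $H=3^w$.

For a), use the nodes $z_l=1-\zeta_l^F\in(0,1/4]$, $\rho=1/2$, and
$$g(z)=\big[F(1-(1-z)^{1/F})\big]^m(1-z)^{-r/F}.$$
The bracket has nonnegative Taylor coefficients and modulus at most $\ln2$, so we may take $H=2$. Since $\zeta_l^rg(z_l)=\lambda_l^m$,
$$\Pi\le2\cdot6^w\max_{m<w}\Big|\sum_lv_l\zeta_l^r(1-\zeta_l^F)^m\Big|.$$
Expanding the last power proves a).

For c), expand $\prod_{l'\ne l}(z-\lambda_{l'})$, whose coefficient $\ell_1$-norm is at most $2^w$. ∎

**Proposition 2.** There is a constant $C_0\ge2$, depending only on $D,\gamma$, with the following property. If $N\ge C_0\log_2\eta$, an instance of $\mathrm{SEL}(D,\gamma)$ can be converted, in randomized time polynomial in $N$, $\eta$ and $1/\beta$, to a single-type SSE instance with scalar sensors such that
$$\tau=n,\qquad s\le\beta p,\qquad\beta M^2=O(\eta^{C_0}N).$$
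With probability at least $1-5^{-N}$, every estimate satisfying (2) reveals the answer $b$.

**Proof.** *Step 1: parameters.* Let $C_1\ge4$ be an absolute integer constant, fixed in Step 6. Choose a constant integer $k\ge2$ with $2\exp(-\gamma k/(4D))\le k^{-C_1}$. Put
$$h=k^{-C_1},\qquad w=\lceil\log_2(8\eta)\rceil,\qquad\theta=h^{w-1},\qquad d=(k+1)w,$$
$$J=9N/\theta,\qquad F=2J-1,\qquad P=\lceil\sqrt{2N/\beta}\rceil,\qquad\mu=1/P.$$
We write $X\lesssim Y$ if $X\le k^{Cw}Y$ for an absolute constant $C$ independent of $C_1$. We write $X\approx Y$ if both directions hold.

*Step 2: channels.* Channels are indexed by $j\in\mathbb Z_F$. Each has $w$ *slots*, and each slot holds $k$ edges. Fill channels $0,\dots,J-1$ independently. Within a channel, draw edges one at a time, uniformly among those of $G_0\cup G_1$ that are vertex-disjoint from the edges already drawn. Let channel $-j$ be a copy of channel $j$.

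Fix a vertex set $\Gamma$ with $|\Gamma|\le2s$. A slot is *open* if one of its edges has both endpoints outside $\Gamma$. A channel is *good* if at least $w/2$ of its slots are open, and *bad* otherwise.

For large $C_0$, each draw excludes at most $2Dkw\le\gamma N/2$ edges. By (3), it yields an uncovered edge with conditional probability at least $\gamma/(2D)$. A channel is therefore bad with probability at most
$$2^w\exp(-\gamma kw/(4D))\le h^w\le\theta.$$
By the Chernoff bound, more than $2\theta J$ of the independent channels are bad with probability at most $\exp(-3N)$. There are at most $4^N$ sets $\Gamma$. Hence, with probability at least $1-5^{-N}$,
$$\text{for every }|\Gamma|\le2s,\text{ at most }4\theta F\text{ channels are bad}.\tag{6}$$
Assume (6) from now on.

*Step 3: the system.* The state is $x=(x_r)_{r\in\mathbb Z_F}$ with $x_r\in\mathbb R^d$, and $\tau=n=Fd$. Index $\mathbb R^d$ by pairs $(l,\nu)$ with $1\le l\le w$ and $0\le\nu\le k$. Define
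$$(Ax)_r=Zx_{r+1},\qquad Z=\mathrm{diag}(1-\lambda_{l,\nu}/F),\qquad\lambda_{l,\nu}=hl/w+\nu\theta^3 .$$
With $\omega=\exp(2\pi\sqrt{-1}/F)$, write $x_r=\sum_j\omega^{jr}\xi_j$. Then $A$ maps $\xi_j$ to $\omega^jZ\xi_j$, and $\|x\|^2=F\sum_j\|\xi_j\|^2$.

Let $z_j(l)=\sum_\nu\xi_j(l,\nu)$. For the $\nu$-th edge in slot $l$ of channel $j$, give its first endpoint the share $\xi_j(l,\nu)$ and its second endpoint the share $z_j(l)-\xi_j(l,\nu)$. A vertex has at most one share per channel.

Each sensor measures the *base signal* $\mu\sum_{j,l}z_j(l)$ plus an extra term:

- for each vertex there is one sensor, whose extra term is the sum of its shares;
- there are $P^2$ *reference sensors* of kind $0$, with no extra term;
- for each $1\le\nu\le k$ there are $P^2$ reference sensors of kind $\nu$, with extra term $\mu\theta\sum_{j,l}\xi_j(l,\nu)$.

Thus $s\le N\le\beta p$ and $p\mu^2\le k+2$. We can write
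$$C_ix=\sum_{j,l,\nu}c_{ij}(l,\nu)\,\xi_j(l,\nu),\qquad\mu\le c_{ij}(l,\nu)\le2,\qquad\sum_ic_{ij}(l,\nu)^2\lesssim1.\tag{7}$$
Each $C_i$ is real, because $c_{i,-j}=c_{ij}$. At time $t=Fm+r$, where $0\le m<d$ and $0\le r<F$,
$$C_iA^tx=\sum_{l,\nu}(1-\lambda_{l,\nu}/F)^{t}\sum_j\omega^{jr}c_{ij}(l,\nu)\,\xi_j(l,\nu).\tag{8}$$

We now bound the distortion. Put $\|x\|_i^2=F\sum_{j,l,\nu}c_{ij}(l,\nu)^2|\xi_j(l,\nu)|^2$. Note that
$$\prod_{l'\ne l}\frac{|l-l'|}w=\frac{(l-1)!\,(w-l)!}{w^{w-1}}\ge6^{-w}.\tag{9}$$
Since $k\theta^3\le h/(2w)$, the distances from any $\lambda_{l,\nu}$ to the other $d-1$ nodes have product at least $\theta^{3k}(h/12)^d=2^{-O(w)}$. For each $r$, apply Lemma 5 a) and c), with these $d$ nodes, to (8). Summing over $r$ by Parseval's identity gives the lower bound in
$$2^{-O(w)}\|x\|_i\le\|\mathcal O_ix\|\le d\,\|x\|_i .$$
The upper bound follows from Cauchy–Schwarz. As $\mu\|x\|\le\|x\|_i\le2\|x\|$, every $\mathcal O_i$ is nonsingular. There is thus one type, and
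$$\sigma_m(\mathcal O_i)\ge2^{-O(w)}\mu,\qquad M\le2^{O(w)}P\le\eta^{O(1)}\sqrt{N/\beta}.\tag{10}$$

*Step 4: a well-observed functional.* Let $\mathcal O_i^0$ be obtained by dropping the terms $\nu\theta^3$ from $\lambda_{l,\nu}$. This changes each power in (8) by at most $dk\theta^3$. By Cauchy–Schwarz, Parseval and (7),
$$\|(\mathcal O_i-\mathcal O_i^0)x\|\lesssim\theta^3\|x\|_i,\qquad\|\mathcal O-\mathcal O^0\|\lesssim\theta^3.\tag{11}$$
Let $V$ be the $w\times w$ matrix with entries $(hl/w)^m$, where $0\le m<w$ indexes rows. Put $v_{ij}(l)=\sum_\nu c_{ij}(l,\nu)\xi_j(l,\nu)$. Lemma 5 a) and b), with $w$ nodes and $\kappa=k+1$, and Parseval give
$$\|\mathcal O_i^0x\|^2\approx F\sum_j\|Vv_{ij}\|^2.\tag{12}$$
Also $\|v\|\lesssim\|Vv\|/\theta$ for every $v$, by Lemma 5 c) and (9).

Fix a sensor set $\Gamma$ with $|\Gamma|\le2s$, and put $Q_j^2=\sum_{i\notin\Gamma}\|Vv_{ij}\|^2$. Since $P^2\ge4s$, at least $P^2/2$ reference sensors of each kind remain. They have $v_{ij}=\mu z_j$ or $v_{ij}=\mu z_j+\mu\theta\xi_j(\cdot,\nu)$. Consequently,
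$$\|Vz_j\|\le\sqrt2\,Q_j,\qquad\|\xi_j\|\lesssim Q_j/\theta^2.\tag{13}$$
If slot $l$ is open, two remaining sensors $i,i'$ satisfy $v_{ij}+v_{i'j}=2\mu z_j+z_j(l)\mathbf e_l$, where $\mathbf e_l$ is a unit coordinate vector. Applying the all-ones row of $V$ gives
$$|z_j(l)|\le5Q_j.\tag{14}$$

Define
$$\phi(z)=\sum_l(l/w)^{w-1}z(l),\qquad u(x)=\frac1F\sum_j\phi(z_j).$$
The functional $u$ is rational, because $\sum_j\xi_j=x_0$. The last row of $V$ and (13) give $|\phi(z_j)|\lesssim Q_j/\theta$ in every channel.

A good channel satisfies a stronger bound. Let $g$ be the polynomial interpolating $\alpha^{w-1}$ at the points $\alpha=l/w$ of the slots that are not open, with $g=0$ if there are none. Its degree is at most $w/2-1$. By Newton's formula, its coefficient $\ell_1$-norm is at most $\sum_i\binom{w-1}i2^i\le3^w$. Moreover,
$$\phi(z)=\sum_lg(l/w)z(l)+\sum_{l\text{ open}}\big((l/w)^{w-1}-g(l/w)\big)z(l).$$
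The first sum has modulus at most $3^w\theta^{-1/2}\|Vz\|$. Thus (13) and (14) give $|\phi(z_j)|\lesssim Q_j/\sqrt\theta$ in every good channel.

By (6), Cauchy–Schwarz and (12),
$$|u(x)|\lesssim\frac1F\Big(\frac F\theta+\frac{4\theta F}{\theta^2}\Big)^{1/2}\Big(\sum_jQ_j^2\Big)^{1/2}\lesssim\frac{\|\mathcal O_\Gamma^0x\|}{F\sqrt\theta}.$$
By (12) and (13), $\|x\|\lesssim\theta^{-2}\|\mathcal O_\Gamma^0x\|$. Hence (11) gives $\|(\mathcal O-\mathcal O^0)x\|\lesssim\theta\|\mathcal O_\Gamma^0x\|$, and the left side is at most $\frac12\|\mathcal O_\Gamma^0x\|$ when $C_1$ is large. Therefore
$$F\sqrt\theta\,|u(x)|\lesssim\|\mathcal O_\Gamma x\|\qquad(|\Gamma|\le2s).\tag{15}$$

*Step 5: the data.* Put $z^\circ(l)=\prod_{l'\ne l}w/(l-l')$. By Lagrange interpolation and (9),
$$Vz^\circ=(0,\dots,0,\theta),\qquad\phi(z^\circ)=1,\qquad\|z^\circ\|\lesssim1.$$
For an edge of $G_\iota$ in slot $l$, let its first endpoint *claim* the share $0$ and its second endpoint claim $(1-\iota)z^\circ(l)$. A claim $\chi$ in slot $l$ of channel $j$ contributes $\chi\,\omega^{jt}(1-hl/(wF))^t$ to that sensor's reading at time $t$. Each reading is the sum of these contributions. In particular, reference sensors report zero.

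Let $E$ be a cover of $G_b$ with $|E|\le s$. For $\nu\ge1$, put $\xi_j^*(l,\nu)=(2b-1)z^\circ(l)$ if the first endpoint of the corresponding edge lies in $E$, and zero otherwise. Choose $\xi_j^*(l,0)$ so that $z_j^*=bz^\circ$. Then $x^*$ is real, $\|\xi_j^*\|\lesssim1$, and $u(x^*)=b$. Every claim of an honest vertex is correct.

For an honest sensor, $\mathcal O_i^0x^*-Y_i$ therefore comes only from the base signal and, for a reference sensor, its extra term. The calculation giving (12), together with $\|Vz^\circ\|=\theta$, shows that its norm is $\lesssim F\mu\theta$. Adding (11),
$$\|Y_i-\mathcal O_ix^*\|\le k^{Cw}\,\theta\Big(F\sum_{j,l,\nu}c_{ij}(l,\nu)^2\Big)^{1/2}$$
for an absolute $C$. Take the right side as $\bar\Psi_i$ for every sensor. It does not depend on $b$ or $E$. Model (1) then holds, and (7) gives
$$\bar\Psi\lesssim F\theta.\tag{16}$$

*Step 6: completion.* Round $C_i$ and $Y_i$ to rationals. By (10), $\|A\|\le1$ and $\|x^*\|\lesssim F$, polynomially many bits suffice to change every $\|\mathcal O_ix\|$ by a factor of at most two and to add at most $\bar\Psi_i$ to each honest noise. Replace $\bar\Psi_i$ by a rational between $2\bar\Psi_i$ and $3\bar\Psi_i$. Bounds (10), (15) and (16) persist.

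Lemma 4 now applies with
$$\bar\Psi/\sigma\le k^{Cw}\sqrt\theta\le k^{(C-C_1/4)w}.$$
Here $C$ is absolute, and we take it to cover the constant used to derive (15) as well. Fix $C_1\ge4C+4$. The error in $u(x^*)=b$ is then at most $2\eta\,2^{-w}\le1/4$, so rounding reveals $b$. Finally, $n=N\eta^{O(1)}$ and $p=O(N/\beta)$, and (10) gives the bound on $M$. ∎

### 3.5 The Accuracy–Time Limit

**Theorem 2.** Under Assumption 2, there are constants $c,C_0>0$ such that the following holds for all fixed rationals $\eta\ge2$ and $\beta\in(0,1/2)$. On single-type systems with $s\le\beta p$:

i) no estimator for vector sensors attains loss $\eta$ in time $2^{c\beta M^2/\eta^2}L^{O(1)}$;

ii) no estimator for scalar sensors with $\tau=n$ attains loss $\eta$ in time $2^{c\beta M^2/\eta^{C_0}}L^{O(1)}$.

The constants $c,C_0$ do not depend on $\eta$ or $\beta$. The polynomial factor may depend on both.

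**Proof.** Take $D,\gamma,c_1$ from Lemma 3 ii). Apply Proposition 1 for i) and Proposition 2 for ii). The assumed estimator solves $\mathrm{SEL}(D,\gamma)$ with bounded error in time $2^{O(cN)}N^{O(1)}$. The constant in the exponent is independent of $\eta$ and $\beta$. For small $c$, this contradicts Lemma 3 ii). ∎

**Corollary 1.** Suppose $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is a constant $\alpha>0$ such that, for all fixed $C>0$, $\epsilon\in(0,1)$ and rational $\beta\in(0,1/2)$, no polynomial-time estimator for single-type systems with $s\le\beta p$ attains

i) loss $C(np)^CM^{1-\epsilon}$ with vector sensors, or

ii) loss $CM^\alpha$ with scalar sensors.

**Proof.** Take $D,\gamma$ from Lemma 3 i). On the instance of Proposition 1, the loss in i) is at most $N^{O(1)}\eta^{1-\epsilon}$. This is at most $\eta$ when $\eta$ is a sufficiently large power of $N$.

For ii), put $\alpha=1/C_0$ and use Proposition 2 with $\eta=N$. The loss is $O(\eta^{1/2}N^{1/4})$, which is at most $\eta$ for large $N$. In both cases selection is solved in randomized polynomial time. ∎

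**Remark 3.** The scalar systems above are $(p-1)$-sparse observable. They thus belong to the most favourable class in [1], where the search space has size one. The hardness comes from the accuracy requirement: without noise, a majority vote recovers the state.

Several ingredients have earlier sources. Algorithm 1 follows the sample-and-test pattern of RANSAC [16]. For identical sensors, Lemma 2 is a form of the sample-mean bound of [17], and its proof uses the classical update of recursive least squares. Lemma 3 i) is Selman's argument for selectors of self-reducible sets [18]. Part ii) draws on selection with imprecise comparisons [19] and on optimal strategies in tournament games [20]. The edge shares are additive secret shares, and the slot threshold is a real-valued analogue of [21]. A small multiple of the identity is also used to control conditioning in [11].

## 4 Comparison of Guarantees

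Table I collects the bounds for single-type systems. Polynomial factors in the time are omitted.

**TABLE I.** Upper and lower bounds

| Quantity | Attained | Lower bound, vector sensors | Lower bound, scalar sensors | Hypothesis for the lower bounds |
|---|---|---|---|---|
| Time for loss $\eta\ge5$ | $2^{O(\beta M^2/\eta^2)}$ | $2^{\Omega(\beta M^2/\eta^2)}$ | $2^{\Omega(\beta M^2/\eta^{C_0})}$ | Gap-ETH |
| Loss in polynomial time | $5+M\sqrt\beta$ | $M^{1-\epsilon}$ | $M^\alpha$ | $\mathrm{NP}\not\subseteq\mathrm{BPP}$ |

As a numerical instance of the bounds, take $p=1000$, $s=10$ and $M=10$. Exhaustive search has loss $2$ and about $2.6\times10^{23}$ candidates. The method of [1] has one candidate, but its extra error factor exceeds $40$. Algorithm 1 with $\eta=5$ has $K=100$ and needs at most $2(0.99)^{-100}<5.5$ rounds on average. It therefore certifies loss $5$ after fewer than $550$ least-squares solves on average, whatever the state dimension.

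## 5 Conclusion

For one analytic type, the cost of accurate secure estimation is governed by the attacked fraction and by the distortion between equivalent sensors. Under Gap-ETH, the optimal exponent is $\Theta(\beta M^2/\eta^2)$ for vector sensors and $\eta\ge5$. For scalar sensors it is $\Theta(\beta M^2)$ for each fixed loss $\eta>2$.

Two questions remain. The first is the exact power of $\eta$ for scalar sensors. The second is the trade-off when some types have at most $2s$ members, so that the attacker can hold a majority within a type.
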